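# Alignment versus Timestamps: Polynomial Width Separations for One-Hidden-Layer Forecasters of Periodic Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster of a series with period $P$ can use the current phase in two ways. It can receive the phase as a timestamp, or its input and output can be shifted so that each position always carries the same phase. The second method is called periodicity alignment. We prove that it has a polynomial advantage in width for networks with one hidden layer and a linear skip connection, when the look-back and the horizon both equal $P$.

On every nondegenerate periodic Gaussian series, aligned ReLU networks of width $6P$ come arbitrarily close to the optimal risk. For almost every such series, timestamp networks need width $\Omega(P^{3/2})$ to do so, even with unbounded weights and arbitrary phase-dependent activations. On an explicit non-Gaussian series, aligned width $P$ suffices, while timestamp networks need width $\Theta(P^2)$ to explain half of the predictable variance.

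The Gaussian result follows from a general lower bound on the border rank of a generic member of any evenly spread linear space of tensors. This bound is sharp up to a constant. It gives $\Omega(m^{3/2})$ for generic $m\times m\times m$ tensors with a largest tight support, and $\Omega(q^{5/2})$ for $q\times q$ matrix multiplication with generic weights.

## 1 Introduction

Traffic, electricity demand and solar output follow cycles, and their dynamics change within each cycle. The best rule for predicting a Monday need not be the best rule for predicting a Saturday. A series of period $P$ therefore poses $P$ forecasting problems, which one would like to solve with a single small model.

Implicit methods see only a window of past values. Explicit methods also receive the phase. They may feed it through an embedding, subtract a learned cycle (Lin et al., 2024), modulate hidden features (Perez et al., 2018), or route between linear experts (Ni et al., 2024). We call these *timestamp* methods.

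PAPer (Anonymous, n.d.) instead places the window in a zero-padded array according to its phase. Its authors describe the result as $P$ models with shared parameters, and they report good accuracy at small widths. Their theorems treat a linear model on a seasonal random walk, where they find that alignment lowers training error and raises test error. They support the benefit for phase-dependent dynamics by experiments. Related size guarantees, such as that of Lee et al. (2026), count parameters within a prescribed class of linear maps.

Alignment and timestamps use the same information, namely time modulo $P$. The basic question is therefore whether alignment achieves anything that a good timestamp mechanism cannot. We answer it for one-hidden-layer networks with a linear skip connection, with look-back and horizon equal to $P$.

Our contributions are the following.

- **Alignment gives $P$ forecasters for the price of one.** For every nondegenerate periodic Gaussian series, aligned networks with fewer than $6P$ units approximate all $P$ optimal forecasters arbitrarily well.
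- **Timestamps cannot match this.** For almost every such series, they need $\Omega(P^{3/2})$ units. On some almost periodic series, narrower networks lose an arbitrarily large factor in risk.
- **The largest possible gap occurs.** On an explicit non-Gaussian series, aligned width $P$ suffices, and timestamps need width $\Theta(P^2)$ at constant accuracy.
- **A general border rank bound.** A generic tensor in a $\kappa$-spread linear space $V$, as defined in Section 4.2, has border rank at least $\dim V/(36\kappa)$.

## 2 Problem Formulation

### 2.1 Periodic Time Series

We call a real square-integrable series $(x_t)_{t\in\mathbb Z}$ *periodic* if its law is invariant under $t\mapsto t+P$. Following PAPer, it is *$\epsilon$-almost periodic* if $\mathbb E(x_{t+P}-x_t)^2\le\epsilon^2$ for all $t$.

### 2.2 Forecasting

For a look-back $L$, a horizon $H$ and a phase $\phi\in\{0,\dots,P-1\}$, the window and the target are

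$$X_\phi=(x_{\phi+1},\dots,x_{\phi+L}),\qquad Y_\phi=(x_{\phi+L+1},\dots,x_{\phi+L+H}).$$

The risk of a forecaster $f$ is

$$\mathcal R(f)=\frac1P\sum_\phi\mathbb E\|Y_\phi-f(X_\phi,\phi)\|^2 .$$

Its minimum $\mathcal R^\star$ is attained by the conditional means, and

$$\mathcal R(f)-\mathcal R^\star=\frac1P\sum_\phi\mathbb E\big\|f(X_\phi,\phi)-\mathbb E[Y_\phi\mid X_\phi]\big\|^2. \tag{1}$$

A class of forecasters *reaches the optimum* if the infimum of $\mathcal R$ over the class equals $\mathcal R^\star$.

## 3 The Two Methods

### 3.1 Periodicity Alignment

We use the padded form of PAPer. The input is $z\in\mathbb R^{L+P-1}$, with $z_t=x_t$ for $\phi<t\le\phi+L$ and $z_t=0$ otherwise. An *aligned network of width $r$* is

$$F(z)=Az+c+\sum_{j=1}^r u_j\,(v_j^\top z+b_j)_+ .$$

Its outputs are indexed by the times $L+1,\dots,L+H+P-1$. The forecast consists of the outputs at the $H$ target times. No parameter depends on $\phi$.

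### 3.2 Timestamp Conditioning

A *timestamp network of width $r$* acts on the unshifted window:

$$f(x,\phi)=Ax+c(\phi)+\sum_{j=1}^r u_j\,\psi_j(v_j^\top x,\phi). \tag{2}$$

The functions $c$ and $\psi_j$ are arbitrary, provided that each unit is square-integrable under the data.

This class contains one-hidden-layer networks with any additive phase embedding, any phase-dependent gates, or any learned cycle subtracted from the input and added to the output. A phase-routed mixture of $k$ linear experts has width at most $kH$.

Timestamps can always imitate alignment at a cost. When $L=H=P$, an aligned network of width $r$ equals a timestamp network of width at most

$$P(r+P). \tag{3}$$

To see this, give each phase its own $r$ ReLU units and $P$ linear units, and switch them off at the other phases.

## 4 Analyses of Alignment

### 4.1 Qualitative Analyses

When the window advances, one observation enters and one leaves. In aligned coordinates all other observations stay in place, so the optimal linear forecaster changes by a map of rank at most two. A few units per phase can record these changes.

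Without alignment, every observation moves. The optimal coefficients form a tensor indexed by phase, output and input. On Gaussian data, the linear part of each unit in (2) contributes one rank-one tensor. A lower bound on width thus follows from a lower bound on tensor rank.

The difficulty is that these tensors depend on only $O(P^2)$ parameters when $L=H=P$. A direct parameter count gives a linear bound, which would not separate the methods.

### 4.2 Mathematical Properties

**Assumption 1.** *The series is periodic and Gaussian, and every finite set of its values has a nonsingular covariance matrix. Its periodic mean is arbitrary.*

**Theorem 4.1.** *Under Assumption 1, for every $L\ge P$ and every $H$, aligned networks of width $6(P-1)$ reach the optimum.*

*Proof.* See Appendix A.1. □

For $L=H=P$, these networks have $O(P^2)$ parameters, the same order as one linear forecaster. The next theorem shows that a dense timestamp network generically needs $\Omega(P^{5/2})$.

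**Theorem 4.2.** *Let $L=H=P\ge5$. Put $n=\lfloor P/5\rfloor$ and $w(P)=n^{3/2}/36-n$.*

*(a) There is a nonzero real polynomial in the covariances $\operatorname{Cov}(x_t,x_{t+k})$, for $1\le t\le P$ and $0\le k<2P$, with the following property. If a series satisfies Assumption 1 and the polynomial does not vanish at its covariances, then timestamp networks of width less than $w(P)$ do not reach the optimum.*

*(b) For every $\epsilon>0$ and $C>1$, there is an $\epsilon$-almost periodic series with unit variances, satisfying Assumption 1, on which every timestamp network of width less than $w(P)$ has risk at least $C\mathcal R^\star$.*

*Proof.* See Appendix A.2. □

The admissible covariance vectors form a convex set. By diagonal dominance, it contains a neighborhood of white noise. Part (a) therefore applies to Lebesgue-almost every one of them.

We now state the tensor bound behind Theorem 4.2. Let $E_1,E_2,E_3$ be finite-dimensional complex Hilbert spaces. Write $\sigma_r$ for the closure of the set of tensors of rank at most $r$ in $E_1\otimes E_2\otimes E_3$. This is an algebraic set (Landsberg, 2012). The *border rank* of $T$ is the least $r$ with $T\in\sigma_r$.

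Let $V$ be a linear space of tensors, with orthogonal projector $\Pi_V$. We call $V$ **$\kappa$-spread** if

- each partial trace of $\Pi_V$ over one factor has operator norm at most $\kappa$, and
- each partial trace of $\Pi_V$ over two factors has operator norm at most $\kappa^2$.

For the space of all tensors with a given support, this means that the support has at most $\kappa$ points on each axis-parallel line and at most $\kappa^2$ on each axis-parallel plane.

**Theorem 4.3.** *If $V\ne0$ is $\kappa$-spread, then every tensor in $V$ outside a proper algebraic subset has border rank at least*

$$\frac{\dim V}{36\kappa}.$$

*Proof.* See Appendix A.3. □

Only the constant can be improved in this generality. For an integer $\kappa$, a block-diagonal support made of $k$ cubes of side $\kappa$ gives a $\kappa$-spread space of dimension $k\kappa^3$. All its tensors have rank at most $k\kappa^2$.

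The proof starts from tangent spaces, as in the classical study of generic rank (Strassen, 1983). It then rescales the three factors, in the spirit of Forster (2002). Combining rescaling with a second-moment estimate follows Barak et al. (2011). The idea that shrinking a few directions can remove high leverage appears, for rows of a matrix, in Cohen et al. (2015). Here one rescaling makes the three parts of a tangent space nearly orthogonal while barely moving $V$.

### 4.3 A Non-Autoregressive Example

Nonlinear dynamics give a larger gap. Let $P\ge4$ and $m=\lfloor P/4\rfloor$. For $k\in\mathbb Z$ and $1\le i\le m$, set

$$x_{(k+1)P+2m+i}=x_{kP+m+1-i}\cdot\operatorname{sign}(x_{kP+m+i}). \tag{4}$$

At all other times, let the $x_t$ be independent standard Gaussians.

We say that $f$ *explains the fraction* $(\mathcal R(0)-\mathcal R(f))/(\mathcal R(0)-\mathcal R^\star)$ of the predictable variance, where $0$ denotes the zero forecast.

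**Theorem 4.4.** *For the series (4), let $L=H=P$ and $M=m(P-2m)$, so that $M\ge P(P-3)/8$.*

*(a) Aligned networks of width $P$ reach the optimum.*

*(b) A timestamp network of width $r$ explains a fraction at most $r/M$.*

*(c) A forecaster that depends only on the window explains a fraction at most $1/P$, whatever its architecture.*

*Proof.* See Appendix A.4. □

By (3), timestamp width $2P^2$ suffices, so (b) has the correct order. For the weekly period $P=168$, an aligned network of width 168 explains nearly everything. A timestamp network of the same width explains less than 5%.

## 5 Consequences for Tensor Complexity

A set $S\subset\{1,\dots,m\}^3$ is *tight* if there are injective integer labelings of the three axes whose labels sum to zero at every point of $S$. Tight tensors are central to Strassen's work on asymptotic rank. The largest tight sets have $\lceil3m^2/4\rceil$ points (Conner et al., 2018, Theorem 1.10).

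**Corollary 5.1.** *Outside proper algebraic sets of complex coefficients:*

*(a) a tensor supported on a largest tight set has border rank at least $m^{3/2}/48$;*

*(b) the weighted matrix product $\sum_{i,j,k\le q}K_{ijk}\,a_{ij}\otimes b_{jk}\otimes c_{ki}$ has border rank at least $q^{5/2}/36$.*

*Proof.* Both supports have at most one point on each axis-parallel line. They have at most $m$ and $q$ points, respectively, on each plane. Apply Theorem 4.3 with $\kappa=\sqrt m$ and $\kappa=\sqrt q$. □

Ordinary matrix multiplication has rank $O(q^{2.38})$ (Coppersmith and Winograd, 1990). Generic weights therefore raise its exponent strictly.

Two standard methods cannot give these bounds. Linear rank methods stop at a constant times the side length (Efremenko et al., 2018; Buczyński, 2026). Counting parameters in an $a\times b\times c$ restriction gives at most

$$\frac{\min(\dim V,abc)}{a+b+c-2}\le(\dim V)^{2/3},$$

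which is $O(m^{4/3})$ and $q^2$ in the two cases.

For explicit coefficients, which is a harder problem, Landsberg and Michałek (2019) obtain $2.02m$ on a tight support. Lovitz (2026) obtains $3m-o(m)$ on a block version of such a support. Pudlák, Rödl and Sgall (1997) study other, restricted notions of rank for the unweighted shift tensor.

## 6 Limitations

### 6.1 Depth and Training

The width bounds concern one hidden layer, and the argument cannot extend unchanged to two. The hard tensors in Appendix A.2 consist of a fixed matrix between two cyclic shifts, and each shift becomes a layer of phase-dependent gates in the Fourier basis.

Our results also concern representation only. The aligned constructions use weights that grow as the error shrinks, and we make no claim about training or sample size.

### 6.2 The Gaussian Exponent

For $L=H=P$, timestamp width $P^2$ always suffices on Gaussian data. We do not determine the exact exponent between $3/2$ and $2$. The constants are also poor: $w(P)$ exceeds $6P$ only for periods in the millions.

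### 6.3 Generic Rather Than Explicit Instances

Theorem 4.3 does not identify an explicit hard tensor. The excess risk in Theorem 4.2 may be very small in absolute terms, although part (b) makes it large relative to $\mathcal R^\star$. Theorem 4.4 gives an explicit series and constant accuracy, but it uses nonlinear dynamics.

## 7 Conclusion

For one-hidden-layer forecasters with look-back and horizon of one period, the way the phase enters the model changes the required width polynomially. Alignment handles every nondegenerate periodic Gaussian series at linear width. Timestamp conditioning needs width $\Omega(P^{3/2})$ to reach the optimum for almost all of them, and quadratic width for some nonlinear series. The exact Gaussian exponent remains open.

## References

Anonymous. PAPer: Periodicity alignment on periodic time series for forecasting. Manuscript under review, n.d.

B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*, 2011.

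J. Buczyński. Cactus barriers. arXiv:2602.11309, 2026.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

A. Conner, F. Gesmundo, J. M. Landsberg, E. Ventura, and Y. Wang. Towards a geometric approach to Strassen's asymptotic rank conjecture. arXiv:1811.05511, 2018.

D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 9, 1990.

A. Daniely. Depth separation for neural networks. *COLT*, 2017.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

K. Efremenko, A. Garg, R. Oliveira, and A. Wigderson. Barriers for rank methods in arithmetic complexity. *ITCS*, 2018.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

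J. M. Landsberg. *Tensors: Geometry and Applications*. American Mathematical Society, 2012.

J. M. Landsberg and M. Michałek. Towards finding hay in a haystack: explicit tensors of border rank greater than $2.02m$ in $\mathbb C^m\otimes\mathbb C^m\otimes\mathbb C^m$. Preprint, 2019.

J. Lee, S. Lee, Y. Kim, D. Kim, and S. Sim. FEATHer: Fourier-efficient adaptive temporal hierarchy forecaster for time-series forecasting. arXiv:2601.11350, 2026.

S. Lin, W. Lin, X. Hu, W. Wu, R. Mo, and H. Zhong. CycleNet: Enhancing time series forecasting through modeling periodic patterns. *NeurIPS*, 2024.

B. Lovitz. Explicit tensors beyond the linear flattening barrier. arXiv:2610.08504, 2026.

R. Ni, Z. Lin, S. Wang, and G. Fanti. Mixture-of-linear-experts for long-term time series forecasting. *AISTATS*, 2024.

E. Perez, F. Strub, H. de Vries, V. Dumoulin, and A. Courville. FiLM: Visual reasoning with a general conditioning layer. *AAAI*, 2018.

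P. Pudlák, V. Rödl, and J. Sgall. Boolean circuits, tensor ranks, and communication complexity. *SIAM Journal on Computing*, 26, 1997.

H. Sakai. Circular lattice filtering using Pagano's method. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 30, 1982.

V. Strassen. Rank and optimal computation of generic tensors. *Linear Algebra and its Applications*, 52/53, 1983.

# Appendices

## A Proofs

### A.1 Linear Width with Alignment

We prove Theorem 4.1. The rank-two update below is the usual forward and backward innovation step of lattice filtering (see Sakai, 1982).

Let $Y=(x_{L+1},\dots,x_{L+H+P-1})$ and $I_\phi=\{\phi+1,\dots,\phi+L\}$. For $J\subset\{1,\dots,L+P-1\}$, let $F_J(z)$ be the affine function of $(z_t)_{t\in J}$ that gives $\mathbb E[Y\mid x_J]$. It is unique by nonsingularity.

For $1\le j<P$, the set $J=I_{j-1}\cup I_j$ is obtained from either $I_{j-1}$ or $I_j$ by adding one index. Adding one variable changes an orthogonal projection by a fixed vector times the scalar residual of that variable. Hence

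$$F_J-F_{I_{j-1}}=p_j\alpha_j,\qquad F_J-F_{I_j}=q_j\beta_j,$$

for vectors $p_j,q_j$ and scalar affine functions $\alpha_j,\beta_j$. These are identities of affine functions, again by nonsingularity. Subtracting and summing gives, for every $z$,

$$F_{I_\phi}(z)=F_{I_0}(z)+\sum_{j=1}^{P-1}\mathbf 1[j\le\phi]\,\big(p_j\alpha_j(z)-q_j\beta_j(z)\big). \tag{5}$$

The left side uses only the coordinates in $I_\phi$. At the padded input, its target entries are therefore the optimal forecast.

Since $L\ge P$, we have $\mathbf 1[j\le\phi]=\mathbf 1[z_{L+j}\ne0]$ almost surely. To implement this gate, define

$$\Gamma_\lambda(a,y)=\sum_{\pm}\Big[(a\pm\lambda^2y-\lambda)_+-(\pm\lambda^2y-\lambda)_+\Big].$$

Then $|\Gamma_\lambda(a,y)|\le2|a|$, and $\Gamma_\lambda(a,y)\to a\mathbf 1[y\ne0]$ as $\lambda\to\infty$.

In (5), replace the two gated scalars by $\Gamma_\lambda(\alpha_j(z),z_{L+j})$ and $\Gamma_\lambda(\beta_j(z),z_{L+j})$. They share two units, so together they use six. The skip connection computes $F_{I_0}$. By dominated convergence, the excess risk (1) tends to zero. □

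### A.2 Superlinear Width with Timestamps

We deduce Theorem 4.2 from Theorem 4.3.

#### A.2.1 From networks to tensors

Write $\mathbb E[Y_\phi\mid X_\phi]=T_\phi X_\phi+d_\phi$. Let $T$ be the $n\times n\times n$ array of entries $T_\phi(h,i)$ with

$$0\le\phi<n,\qquad n<h\le2n,\qquad 3n<i\le4n.$$

Fix a phase, and project (2) in $L^2$ onto the affine functions of $X_\phi$. A linear function uncorrelated with $v_j^\top X_\phi$ is independent of it. The projection of unit $j$ is thus a constant plus $a_j(\phi)\,v_j^\top X_\phi$, for some scalar $a_j(\phi)$.

The projected network has coefficient matrix $A+\sum_j a_j(\phi)u_jv_j^\top$. On the index ranges above, these matrices form a tensor of rank at most $r+n$. Let $\lambda_0>0$ be the smallest eigenvalue among $\operatorname{Cov}(X_\phi)$ for $\phi<n$. Projection does not increase the error in (1), so

$$\mathcal R(f)-\mathcal R^\star\ge\frac{\lambda_0}{P}\operatorname{dist}(T,\sigma_{r+n})^2. \tag{6}$$

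#### A.2.2 A spread space

Identify each of the three index ranges with $\mathbb Z_n$ by reduction modulo $n$. Let $V$ consist of the tensors

$$T^K(\phi,h,i)=K(\phi+h,\phi+i),\qquad K:\mathbb Z_n^2\to\mathbb C.$$

It has dimension $n^2$. If $S$ denotes the cyclic shift, then

$$\Pi_V=\frac1n\sum_{g\in\mathbb Z_n}S^{-g}\otimes S^g\otimes S^g.$$

Since $\operatorname{tr}S^g=n\mathbf 1[g=0]$, each partial trace over one factor is $I$, and each partial trace over two factors is $nI$. Thus $V$ is $\sqrt n$-spread.

Let $r_0$ be the largest integer strictly below $n^{3/2}/36$. By Theorem 4.3, some polynomial $p$ vanishes on $\sigma_{r_0}$ but not on all of $V$. A nonzero polynomial cannot vanish on a real open set. Hence there are arbitrarily small real $K$ with $p(T^K)\ne0$.

#### A.2.3 A series that realizes the tensor

Fix such a $K$. Let $J_1=\{n+1,\dots,3n\}$ and $J_2=\{3n+1,\dots,5n\}$. Define the $J_1\times J_2$ matrix $D(s,t)=K(s\bmod n,\,t\bmod n)$.

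Let $O$ be the orthogonal $P\times P$ matrix that equals

$$\begin{pmatrix}(I-DD^\top)^{1/2}&D\\-D^\top&(I-D^\top D)^{1/2}\end{pmatrix}$$

on $J_1\cup J_2$ and is the identity on the other coordinates. We take $K$ small enough that $O$ is defined and $\|O-I\|<1$.

For $0<\rho<1$, let the cycles $B_k=(x_{kP+1},\dots,x_{kP+P})$ form the stationary process

$$B_{k+1}=\rho\,OB_k+\sqrt{1-\rho^2}\,\xi_k,$$

where the $\xi_k$ are independent standard Gaussian vectors. Each $B_k$ is standard Gaussian, and Assumption 1 holds.

Let $\phi<n$. The window contains all coordinates of $B_0$ after $\phi$, including $J_1\cup J_2$, and the first $\phi$ coordinates of $B_1$. Those first coordinates evolve independently of the others. Therefore $\operatorname{Cov}(X_\phi)=I$, and for $s\in J_1$,

$$\mathbb E[x_{P+s}\mid X_\phi]=\rho\sum_{t\in J_1\cup J_2}O_{st}x_t.$$

Taking $s=\phi+h\in J_1$ and $t=\phi+i\in J_2$ shows that $T=\rho T^K$.

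#### A.2.4 The two conclusions

If $r<w(P)$, then $r+n\le r_0$.

**(a)** The matrices $T_\phi=\operatorname{Cov}(Y_\phi,X_\phi)\operatorname{Cov}(X_\phi)^{-1}$ are rational in the listed covariances, and so is $p(T)$. This rational function is nonzero at the series just constructed when $\rho$ is close to 1.

Take a nonzero real or imaginary part of its numerator. Wherever that polynomial is nonzero, $T$ lies outside the closed set $\sigma_{r_0}$. The right side of (6) is then bounded below by a positive number independent of the network.

**(b)** For the constructed series, $\lambda_0=1$. Since $\sigma_{r_0}$ is a cone, (6) gives

$$\mathcal R(f)\ge\frac{\rho^2}{P}\operatorname{dist}(T^K,\sigma_{r_0})^2.$$

For fixed $K$, this stays bounded away from zero as $\rho\to1$.

We claim that $\mathcal R^\star\to0$. At $\rho=1$, the window at any phase $\phi$ is a permutation of $\Lambda_\phi B_0$, where $\Lambda_\phi$ has the first $\phi$ rows of $O$ and the remaining rows of $I$. It is invertible because $\|\Lambda_\phi-I\|\le\|O-I\|<1$. Hence some phase-dependent linear forecaster has zero risk at $\rho=1$. Its risk is continuous in $\rho$, since $\operatorname{Cov}(B_k,B_0)=\rho^kO^k$ for $k\ge0$. This proves the claim.

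Finally,

$$\mathbb E(x_{t+P}-x_t)^2\le2(1-\rho)+2\|O-I\|.$$

Choose $K$ with $\|O-I\|<\epsilon^2/4$, and then choose $\rho$ close enough to 1. □

### A.3 Border Rank in Spread Spaces

We prove Theorem 4.3. Throughout, $\{i,j,k\}=\{1,2,3\}$, and tensor factors are placed in their natural positions. The symbol $\operatorname{tr}_i$ denotes the partial trace over factor $i$.

#### A.3.1 Tangent spaces see little of a spread space

**Lemma A.1.** *Let $V$ be $\kappa$-spread, with $\kappa>0$. For $i=1,2,3$ and $1\le t\le r$, let $u_{it}\in E_j\otimes E_k$ be arbitrary, and put $W=\sum_{i,t}E_i\otimes u_{it}$. Then*

$$\|\Pi_V\Pi_W\|_F^2\le36\,\kappa r.$$

*Proof.* **Step 1: choose a rescaling.** Fix $\eta>0$. Enlarge each $E_j$ to $E_j^+$ by adding orthonormal vectors $e^j_{it}$, for $i\ne j$ and $t\le r$, all orthogonal to $E_j$. Operators on the original spaces are extended by zero.

For invertible operators $g_j$ on $E_j$, define

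$$\tilde u_{it}=(g_j\otimes g_k)u_{it}+\eta\,e^j_{it}\otimes e^k_{it}.$$

Let $G_i$ be the Gram matrix of $\tilde u_{i1},\dots,\tilde u_{ir}$, so that $G_i\succeq\eta^2I$. Consider

$$\Phi(g)=\sum_i\log\det G_i+\kappa\sum_j\big(\operatorname{tr}g_j^*g_j-\log\det g_j^*g_j\big),$$

where the last trace and determinant are taken on $E_j$.

This function depends only on the matrices $g_j^*g_j$. Its first sum is bounded below. Its second sum tends to infinity if any singular value of any $g_j$ tends to zero or infinity. Thus $\Phi$ attains its minimum, and we fix a minimizer with every $g_j$ positive definite.

**Step 2: use stationarity.** Let $Q_i$ be the orthogonal projector of $E_j^+\otimes E_k^+$ onto the span of the $\tilde u_{it}$. It has trace $r$.

The old and new parts of $\tilde u_{it}$ are orthogonal in both factors. Hence $\operatorname{tr}_kQ_i$ is the direct sum of an operator $M_{ij}\succeq0$ on $E_j$ and a positive semidefinite operator on $\operatorname{span}_t\{e^j_{it}\}$. In particular, $\operatorname{tr}M_{ij}\le r$. Put $M_j=M_{ij}+M_{kj}$.

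For a Hermitian operator $Z$ on $E_j$, replace $g_j$ by $(I+\tau Z)g_j$. For $i\ne j$, this applies $I+\tau Z\otimes I$ to each $\tilde u_{it}$. The derivative of $\log\det G_i$ at $\tau=0$ is therefore

$$2\operatorname{tr}\big(Q_i(Z\otimes I)\big)=2\operatorname{tr}(ZM_{ij}).$$

The derivative of the second sum in $\Phi$ is $2\kappa\operatorname{tr}(Z(g_j^2-I))$. The total derivative vanishes for every $Z$, so $M_j=\kappa(I-g_j^2)$ on $E_j$. Consequently,

$$0\preceq M_j\preceq\kappa I,\qquad g_j\preceq I,\qquad \operatorname{tr}(I-g_j^2)\le\frac{2r}{\kappa}. \tag{7}$$

**Step 3: the three rescaled parts are nearly orthogonal.** Let $\Pi_i=I_{E_i^+}\otimes Q_i$. For $i\ne k$,

$$\operatorname{tr}(\Pi_i\Pi_k)=\operatorname{tr}\big((\operatorname{tr}_kQ_i)(\operatorname{tr}_iQ_k)\big)=\operatorname{tr}(M_{ij}M_{kj})\le\tfrac14\operatorname{tr}M_j^2\le\tfrac12\kappa r.$$

The second equality holds because the new vectors belonging to $i$ and to $k$ are orthogonal. The first inequality follows from $\operatorname{tr}\big((M_{ij}-M_{kj})^2\big)\ge0$, and the second from (7).

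Let $\Sigma=\Pi_1+\Pi_2+\Pi_3$, and let $\tilde\Pi$ project onto its range. We have $\operatorname{rank}\Sigma\le\sum_i\operatorname{rank}\Pi_i=\operatorname{tr}\Sigma$. Also $|1-\sqrt\lambda|\le|1-\lambda|$ for $\lambda\ge0$. Therefore

$$\begin{aligned}
\|\tilde\Pi-\Sigma^{1/2}\|_F^2&\le\|\tilde\Pi-\Sigma\|_F^2=\operatorname{rank}\Sigma-2\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^2\\
&\le\operatorname{tr}\Sigma^2-\operatorname{tr}\Sigma=\sum_{i\ne k}\operatorname{tr}(\Pi_i\Pi_k)\le3\kappa r.
\end{aligned}$$

The first spread condition gives

$$\|\Pi_V\Sigma^{1/2}\|_F^2=\sum_i\operatorname{tr}\big((\operatorname{tr}_i\Pi_V)Q_i\big)\le3\kappa r.$$

By the triangle inequality,

$$\|\Pi_V\tilde\Pi\|_F\le2\sqrt{3\kappa r}. \tag{8}$$

**Step 4: the rescaling barely moves $V$.** Put $g=g_1\otimes g_2\otimes g_3$. On $E_1\otimes E_2\otimes E_3$, simultaneous diagonalization gives

$$(I-g)^2\preceq I-g^2\preceq\sum_j(I-g_j^2),$$

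where each summand acts on its own factor. The second spread condition and (7) yield

$$\|\Pi_V(I-g)\|_F^2\le3\cdot\kappa^2\cdot\frac{2r}{\kappa}=6\kappa r. \tag{9}$$

**Step 5: return to $W$.** If $w=\sum_{i,t}a_{it}\otimes u_{it}$, then $\sum_{i,t}g_ia_{it}\otimes\tilde u_{it}$ lies in the range of $\tilde\Pi$. It differs from $gw$ by at most $\eta\sum_{i,t}\|a_{it}\|$, because each $g_i$ is a contraction.

Apply this to fixed representations of an orthonormal basis of $W$. We obtain $\|(I-\tilde\Pi)g\Pi_W\|_F\le C_0\eta$, with $C_0$ independent of $\eta$. Now write

$$\Pi_V\Pi_W=\Pi_V(I-g)\Pi_W+\Pi_V\tilde\Pi\,g\Pi_W+\Pi_V(I-\tilde\Pi)g\Pi_W.$$

By (8), (9) and $\|g\|\le1$,

$$\|\Pi_V\Pi_W\|_F\le(\sqrt6+2\sqrt3)\sqrt{\kappa r}+C_0\eta.$$

Let $\eta\to0$ and use $\sqrt6+2\sqrt3<6$. □

#### A.3.2 From tangent spaces to border rank

We use three standard facts of semialgebraic geometry (van den Dries, 1998).

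1. A semialgebraic family of nonempty sets has a semialgebraic selection.
2. A semialgebraic map on an open cube is continuously differentiable outside a relatively closed null set.
3. In a semialgebraic family of real functions of one variable, every member is continuous and monotone on each of at most $n_0$ intervals that cover all but finitely many points of its domain. The number $n_0$ depends only on the family.

Suppose that $V\subset\sigma_r$, and put $s=\dim V$. It suffices to prove $s\le36\kappa r$. Indeed, $V\cap\sigma_r$ is then a proper algebraic subset of $V$ whenever $r<s/(36\kappa)$.

For $\theta=(a_t,b_t,c_t)_{t\le r}$, let $\Psi(\theta)=\sum_ta_t\otimes b_t\otimes c_t$. The image of the differential of $\Psi$ at $\theta$ is

$$W_\theta=\sum_t\big(E_1\otimes b_t\otimes c_t+a_t\otimes E_2\otimes c_t+a_t\otimes b_t\otimes E_3\big).$$

This is a space of the form treated in Lemma A.1.

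Choose an orthonormal basis $v_1,\dots,v_s$ of $V$. Use real and imaginary coordinates in this basis to identify $V$ with $\mathbb R^{2s}$, and let $\mathcal Q$ be the open unit cube. By fact 1, there is a semialgebraic map $\theta(\delta,T)$, defined for $\delta>0$ and $T\in\mathcal Q$, such that

$$e_\delta(T):=\Psi(\theta(\delta,T))-T\quad\text{satisfies}\quad\|e_\delta(T)\|\le\delta.$$

Restrict a real coordinate of $e_\delta$ to an axis-parallel segment in $\mathcal Q$. By fact 3, the integral of the absolute value of its derivative is at most $2n_0\delta$. Here $n_0$ is independent of the segment and of $\delta$.

Sum over the finitely many coordinates and directions, and apply Fubini's theorem and fact 2. For each $\delta$, we find a point at which $\theta(\delta,\cdot)$ is differentiable and all partial derivatives of $e_\delta$ have norm at most $C_1\delta$. The constant $C_1$ is independent of $\delta$.

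At this point, the chain rule gives $v_p+\partial_{v_p}e_\delta\in W_\theta$ for every $p$. Each $v_p$ is thus within $C_1\delta$ of $W_\theta$. By Lemma A.1,

$$s(1-C_1^2\delta^2)\le\sum_p\|\Pi_{W_\theta}v_p\|^2=\|\Pi_V\Pi_{W_\theta}\|_F^2\le36\kappa r.$$

Letting $\delta\to0$ proves the theorem. □

### A.4 Quadratic Width for the Nonlinear Series

We prove Theorem 4.4. Call the left side of (4) a *response*, and the two variables on the right its *drivers*. Different responses have disjoint pairs of drivers. Each driver precedes its response by more than $P$ steps, and each response is standard Gaussian. It follows that $X_\phi\sim\mathcal N(0,I_P)$ at every phase.

Call a target *active* if it is a response with both drivers in the window. An active target is determined by the window. Every other target has conditional mean zero: it is either fresh noise, or an odd function of a symmetric driver that is independent of the window and of the other driver.

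The response at time $P+2m+i$ is active for the window $t+1,\dots,t+P$ exactly when

$$2m+i-P\le t\le m-i.$$

The number of active (phase, target) pairs is therefore $\sum_{i=1}^m(P-m-2i+1)=M$. Hence $\mathcal R(0)-\mathcal R^\star=M/P$.

Each active pair $e$ has optimal forecast $y_e(X)=X(a)\operatorname{sign}X(b)$, at window positions $a=m+1-i-t$ and $b=m+i-t$. The pair $(a,b)$ determines $(i,t)$, so these pairs are all distinct. The function $y_e$ is odd in exactly those two coordinates and does not depend on the others. Thus the $y_e$ are orthonormal.

**(a)** Define

$$\chi_\lambda(a,b)=(a+\lambda b)_+-(a-\lambda b)_+-\lambda b=\operatorname{sign}(ab)\min(|a|,\lambda|b|).$$

This function vanishes if either argument is zero. It is bounded in absolute value by $|a|$ and tends to $a\operatorname{sign}b$ as $\lambda\to\infty$.

The padded output contains $2m$ responses, those with $k=0,1$ in (4). For each of them, apply $\chi_\lambda$ to the padded inputs at its two driver times. Set all other outputs to zero. This uses the skip connection and $4m\le P$ units. By dominated convergence, the risk tends to $\mathcal R^\star$.

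**(b)** We count dimensions degree by degree, in the spirit of the harmonic lower bounds for ridge functions in Daniely (2017).

Let $y_e^{(d)}$ be the component of $y_e$ of Hermite degree $d$. Its norm $c_d$ does not depend on $e$. We have $c_0=c_1=0$ and $\sum_dc_d^2=1$. For fixed $d$, the components $y_e^{(d)}$ are orthogonal because their parity patterns differ.

The degree-$d$ component of a square-integrable function of $v^\top X$ is a multiple of $\mathrm{He}_d(v^\top X/\|v\|)$. For $d\ge2$, the degree-$d$ components of all outputs of (2), at all phases, therefore lie in one space $\mathcal H_d$ of dimension at most $r$. Bessel's inequality, applied to an orthonormal basis of $\mathcal H_d$, gives

$$\sum_e\|\Pi_{\mathcal H_d}y_e^{(d)}\|^2\le rc_d^2.$$

The squared errors on the active pairs thus sum to at least $\sum_d(M-r)c_d^2=M-r$. By (1), $\mathcal R(f)-\mathcal R^\star\ge(M-r)/P$, which proves (b).

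**(c)** The window has the same law at every phase. The best forecaster that ignores the phase is therefore the average of the $P$ optimal forecasters. By orthonormality, it improves on the zero forecast by $M/P^2$, which is a fraction $1/P$ of $M/P$. □
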